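# Learning under a Spiked Covariance: Short Proofs for Kernels and One-step Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorems of Ba, Erdogdu, Suzuki, Wang and Wu on learning

$$f_*(x)=\sigma_*\Big(\tfrac{1}{\sqrt{1+\theta}}\langle x,\mu\rangle\Big),\qquad x\sim\mathcal N(0,I_d+\theta\mu\mu^\top),\qquad \theta\asymp d^\beta,$$

from $n\asymp d$ samples, where $\sigma_*$ is a polynomial of degree $p$ and information exponent $k$. We give short proofs of both of their thresholds, with almost sure convergence and for every ratio $n/d$. For kernel ridge regression, a Taylor expansion and a linear system of fixed size show that $\beta\ge1-1/p$ is necessary and sufficient. The calculation also supplies a factor that is missing from the published risk formula. For a ReLU network trained by one gradient step, we replace the Hermite expansion and concentration of the gradient by the Berry–Esseen theorem for one scalar per neuron. This proves that $\beta>1-1/k$ suffices, and in fact that $\beta>1/2$ suffices for every $k$.

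## 1 Introduction

**Two thresholds for spiked data.** Ba, Erdogdu, Suzuki, Wang and Wu [BES+23] asked how strong a covariance spike must be before a function of the spike coordinate can be learned from linearly many samples. They found the exponent $1-1/p$ for kernel ridge regression (KRR), and the sufficient exponent $1-1/k$ for a two-layer neural network (NN).

**Prior proofs: orthogonal expansions.** To our knowledge, the appendix of [BES+23] is the only earlier proof of either result.

- **Kernel methods.** The kernel is truncated and then expanded in multivariate Hermite polynomials. The resulting feature matrices have growing dimension, and are treated by adapting lemmas of [GMMM21, BMR21].
- **Neural networks.** The population gradient is expanded in Hermite polynomials, and the empirical gradient is compared with its leading term. This involves the zeros of Hermite polynomials and vector concentration with heavy tails. An integral representation of the link function is then truncated and discretized.

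These calculations describe far more than the conclusions require, which suggests a question.

> *Can both thresholds be obtained by following only the coordinate along the spike?*

### 1.1 Our Contributions

We show that they can.

- For KRR, we solve directly for the finitely many coefficients of the fitted polynomial in the spike coordinate. This gives the asymptotic risk (Theorem 2) and the threshold, including its endpoint (Corollary 3). **The risk formula in [BES+23, Theorem 3] is false as printed when part of the target is unlearned.** We prove it in every case where it is true, and give the missing factor. The threshold is unaffected.
- For the NN, we prove [BES+23, Theorem 5] in full, under weaker conditions on the spike and the step size (Theorem 4). For $k\ge2$, the proof never computes the expected gradient.

No lemma of [BES+23] is used. Apart from elementary probability, we need only the three general facts stated in Section 2.

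**Related works.** Linearization of inner-product kernels is due to El Karoui [EK10]. Our bound on the quadratic term is a form of his fourth-moment argument, written with the correlation matrix that is central to [KRM25]. That an unlearned component acts as label noise is known from [HMRT22, BMR21, Mis22].

The two-stage training and the use of random biases for approximation come from [BES+22, DLS22]. Like [BES+23], we compare ridge regression with an explicit second layer through covariance concentration. For normalized gradient flow with superlinear sample sizes, [MHWSE23] showed that a large spike can remove the dependence on $k$.

Closest to our network argument is [SMM25], which isolates the spike component of the gradient without assuming aligned labels and finds a change of rank at $\theta\asymp\sqrt n$. The resulting features are expanded in [YMS26]. These two works describe gradient and feature matrices, whereas we bound the prediction risk.

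## 2 Preliminaries: Problem Setting and Assumptions

**Notations.** Limits are taken as $d\to\infty$ with $n/d\to\psi\in(0,\infty)$. We write $\|\cdot\|$ for Euclidean and operator norms, $\gamma$ for the standard Gaussian measure, and $\Phi$ for its distribution function. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. All almost sure (a.s.) statements below follow from summable failure probabilities.

We write $X=O_*(a)$ if $\|X\|_{L^q}\le C_qa$ for every $q$ and all large $d$, uniformly in any indices. In that case $|X|\le d^\delta a$ w.o.p. for every $\delta>0$. Such bounds pass to products and averages. The maximum of $M$ such variables is $O_*(M^\delta a)$. Their sum is $O_*(\sqrt M a)$ if they are independent and centered.

We use three standard facts.

- **(F1) Gaussian matrices.** For $m\le M$, the singular values of an $M\times m$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ [Ver10, Corollary 5.35]. If $2\le m\le M/2$ and $M$ is large, then $\mathbb P(s_{\min}\le t\sqrt M)\le(Ct)^{M/2}$ for all $t>0$ [CD05; HMT11, Proposition 10.4].
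- **(F2) Berry–Esseen.** A sum of $n$ i.i.d. variables with variance at least $c$ and third absolute moment at most $C$ lies in any given interval of length $t\sqrt n$ with probability $O(t+n^{-1/2})$.
- **(F3) Sample covariance** [Oli10, Lemma 1]. If $Y_j$ are i.i.d. vectors with $\|Y_j\|\le M$ and $\|\mathbb EY_jY_j^\top\|\le1$, then
$$\mathbb P\Big(\Big\|\tfrac1n\textstyle\sum_jY_jY_j^\top-\mathbb EY_1Y_1^\top\Big\|\ge t\Big)\le(2n)^2e^{-nt^2/(16M^2+8M^2t)}.$$

### 2.1 Basic Assumptions

Let $\Sigma=I_d+\theta\mu\mu^\top$, with $\|\mu\|=1$, $\theta\asymp d^\beta$ and $0\le\beta<1$. Both algorithms are rotationally invariant, so we take $\mu=e_1$ and write

$$x=(\sqrt{1+\theta}\,z,\bar x),\qquad \xi=(z,\bar x)\sim\mathcal N(0,I_d),\qquad \kappa=\frac{1+\theta}{d}\asymp d^{\beta-1}.$$

For i.i.d. inputs $x_1,\dots,x_n$, the matrices $Z$ and $\bar X$ have rows $\xi_j$ and $\bar x_j$. By (F1), $\|Z\|\le C\sqrt n$ w.o.p.

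**Teacher model.** The labels are $y=f_*(x)=\sigma_*(z)$, for a fixed polynomial $\sigma_*$ of degree $p\ge1$ with $\mathbb E\sigma_*(z)=0$. Its information exponent $k$ is the least degree in its Hermite expansion. We use only that $k=1$ means $\mathbb E[z\sigma_*(z)]\ne0$.

### 2.2 Learning Objective and Training Procedure

**Student model I: Kernel ridge regression.** The kernel is $g(\langle x,x'\rangle/d)$, where $g\in L^2(\gamma)$ is of positive type: $g(t)=\sum_mc_mt^m$ with $c_m\ge0$. With $K$ the Gram matrix and $0<\lambda=O(1)$, the estimator analyzed in [BES+23, Appendix A] is

$$\hat f_{\rm ker}(x)=\sum_j\alpha_j\,g(\langle x,x_j\rangle/d),\qquad\alpha=(K+\lambda I)^{-1}y.$$

**Student model II: Two-layer neural network.** Let $\sigma(t)=\max(t,0)$. The initial network is

$$f^0(x)=\frac1{\sqrt N}\sum_{i=1}^Na_i\,\sigma(\langle x,w_i\rangle+b_i),$$

with independent $a_i\sim\mathcal N(0,1/N)$, $w_i\sim\mathcal N(0,I_d/d)$ and $b_i\sim\mathcal N(0,1)$. Training has two stages.

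1. *First layer.* Take one gradient step and normalize:
$$w_i'=w_i-\eta\sqrt N\,\nabla_{w_i}\frac1n\sum_j(f^0(x_j)-y_j)^2,\qquad \hat w_i=w_i'\Big(\frac1n\sum_j\langle x_j,w_i'\rangle^2\Big)^{-1/2}.$$
2. *Second layer.* Put $\phi(x)=N^{-1/2}(\sigma(\langle x,\hat w_i\rangle+b_i))_{i\le N}$. On $n$ fresh samples, let $\hat a$ minimize $\frac1n\sum_j(\tilde y_j-\langle a,\phi(\tilde x_j)\rangle)^2+\lambda\|a\|^2$. Return $\hat f_{\rm NN}=\langle\hat a,\phi\rangle$.

The prediction risk is $\mathcal R(f)=\|f-f_*\|_{L^2}^2$.

**Definition 1** (Learnability, after [BES+23]). *An algorithm learns $f_*$ if, for each $\epsilon>0$ and all sufficiently large $\psi$, its output satisfies $\limsup\mathcal R\le\epsilon$ a.s.*

The constants in $\theta\asymp d^\beta$ and $\lambda=O(1)$ are understood not to depend on $\psi$.

## 3 Kernel Ridge Regression

### 3.1 Sharp Analysis of the Prediction Risk

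Let $P_{>\ell}$ be the projection in $L^2$ orthogonal to the polynomials of degree at most $\ell$. Define

$$\tau=\lambda+g(1)-c_0-c_1,\qquad S=\frac{\bar X\bar X^\top}d,\qquad A=c_1S+\tau I,\qquad V_d=\frac{c_1^2}{d}\operatorname{tr}(SA^{-2}).$$

**Theorem 2.** *Let $\ell\ge1$ be the integer with $1-\frac1\ell\le\beta<1-\frac1{\ell+1}$, and let $\ell'=\min(\ell,p)$. Suppose that $c_0,\dots,c_{\ell'}>0$ and $\liminf\tau>0$. Then a.s.*

$$\mathcal R(\hat f_{\rm ker})=(1+V_d)\,\|P_{>\ell}f_*\|_{L^2}^2+E_d+o(1),\qquad0\le E_d\le\frac{C}{(n\kappa^{\ell'})^2},$$

*where $C$ does not depend on $\psi$. In particular, $E_d\to0$ if $\beta>1-1/\ell'$.*

The condition on $\tau$ is automatic unless $g$ is affine and $\liminf\lambda=0$. Lemma 6 treats affine kernels with any $\lambda$, so the corollary has no such condition.

**Corollary 3.** *Suppose that $c_0,\dots,c_p>0$. Then KRR learns $f_*$ if and only if $\beta\ge1-1/p$. If $\beta>1-1/p$, then $\mathcal R(\hat f_{\rm ker})\to0$ a.s. for every $\psi$.*

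We compare these statements with [BES+23, Theorem 3].

- That theorem has $1$ in place of $1+V_d$. Since $V_d\ge c_1^2\operatorname{tr}S/(d\|A\|^2)$ stays away from zero, the two formulas agree exactly when $P_{>\ell}f_*=0$. Lemma 6 gives a direct counterexample to the printed formula.
- For $\psi>1$, (F1) gives $\limsup V_d\le(\sqrt\psi-1)^{-2}$. The printed formula is therefore recovered as $\psi\to\infty$, which is the limit relevant to Definition 1.

### 3.2 Intuition behind the Analysis

**A polynomial in one variable.** The monomial $z^m$ contributes an eigenvalue of order $n\kappa^m$ to $K$. Away from the endpoints, this diverges for $m\le\ell$ and vanishes for $m>\ell$. The rest of $K+\lambda I$ is close to $A$, which is well conditioned and independent of the labels.

**The unlearned part acts as noise.** The kernel also contains $d-1$ linear features in $\bar x$. With $n\asymp d$, they fit a fixed fraction of the residual by chance. This produces $V_d$.

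## 4 Two-layer Neural Network

### 4.1 Upper Bound on the Prediction Risk

**Theorem 4.** *Fix $\varepsilon>0$ and $\psi\in(0,\infty)$. Let $N=\Omega(d^\varepsilon)$, $\eta=\Omega(\sqrt N)$ and $d^{\varepsilon-1}\lesssim\lambda\lesssim d^{-\varepsilon}$. Suppose that $\beta>1/2$, or that $k=1$ and $\beta>0$. Then $\mathcal R(\hat f_{\rm NN})\to0$ a.s.*

Since $1-1/k\ge1/2$ for $k\ge2$, this contains [BES+23, Theorem 5]. It also shows that the exponent $1-1/k$ is not sharp for $k\ge3$.

### 4.2 Intuition behind the Analysis

**Sampling noise is enough to find the spike.** Let $v_i,v_i',\hat v_i$ be the images of $w_i,w_i',\hat w_i$ under $\Sigma^{1/2}$. Write $\sigma_i(x)$ and $\sigma_i'(x)$ for $\sigma$ and $\sigma'$ evaluated at $\langle\xi,v_i\rangle+b_i$. Set

$$\zeta_{ij}=(y_j-f^0(x_j))\,\sigma_i'(x_j),\qquad T_i=\frac1n\sum_jz_j\zeta_{ij}.$$

Because $\Sigma^{1/2}x_j=\xi_j+\theta z_je_1$, the first stage is exactly

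$$v_i'=v_i+2\eta a_i\Big(\theta T_i\,e_1+\frac1nZ^\top\zeta_i\Big),\qquad\hat v_i=\frac{\sqrt n\,v_i'}{\|Zv_i'\|}.\tag{4.1}$$

The vector $Z^\top\zeta_i/n$ is bounded, so a neuron aligns with $\pm e_1$ once $\theta|T_i|$ is large. Given the initialization, $T_i$ is an average of i.i.d. terms. Whatever its mean, it is rarely much smaller than $n^{-1/2}$. Thus $\beta>1/2$ suffices. When $k=1$, the law of large numbers gives $|T_i|\asymp1$.

**Narrow networks and few samples.** Lemmas 18 and 22 of [BES+23] assume $N\asymp d$ and $\psi>1$, although the theorem there does not. Our Lemmas 9 and 10 cover the full range. For $N\asymp d$, the sign of $a_i$ has a negligible effect on $\theta T_i$. For $\psi>1$, (F1) bounds $\|\hat v_i\|$ at once. Under those two assumptions, both lemmas could be dropped.

## 5 Conclusion and Future Directions

Both thresholds follow from the spike coordinate: through a polynomial of fixed degree for KRR, and through one scalar per neuron for the network. The separation between the methods is larger than previously proved, since the kernel threshold tends to $1$ with $p$ while $\beta>1/2$ always suffices for the network. We have not determined the exact network threshold, and we have not treated targets that are misaligned with the spike.

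## A Analysis of Kernel Ridge Regression

### A.1 Taylor Approximation of the Kernel

Let $u(z)$ be the vector of monomials $z^m$ with $m\le\ell$ and $c_m>0$, and let $U$ have rows $u(z_j)^\top$. Let $\Gamma$ be the diagonal matrix with corresponding entries $c_m\kappa^m$, with $c_2/d$ added to the entry $m=0$.

**Lemma 5.** *Almost surely, $\|K+\lambda I-U\Gamma U^\top-A\|\to0$. Moreover, uniformly over $\|\alpha\|\le C\sqrt n$,*

$$\Big\|\sum_j\alpha_jg(\langle x,x_j\rangle/d)-u(z)^\top\Gamma U^\top\alpha-\frac{c_1}d\bar x^\top\bar X^\top\alpha\Big\|_{L^2}\to0.$$

**Proof.** For independent inputs $x,x'$, we have $\langle x,x'\rangle/d=t+s$, where $t=\kappa zz'=O_*(\kappa)$ and $s=\langle\bar x,\bar x'\rangle/d=O_*(d^{-1/2})$. Expanding $g$ to order $\ell+1$ gives

$$g(t+s)=u(z)^\top\Gamma u(z')+c_1s+\sum_{m=1}^{\ell}(m+1)c_{m+1}t^ms+c_2\Big(s^2-\frac1d\Big)+e(x,x').$$

On $\{|t+s|\le1\}$, the remainder $e$ is $O_*(\kappa^{\ell+1}+\kappa/d+d^{-3/2})=O_*(d^{-1-\delta})$ for some $\delta>0$. We show that each of the last three terms is negligible, both off the diagonal of $K$ and in the $L^2$ norm.

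*Mixed terms.* Let $D=\operatorname{diag}(z_j)$. The term $t^ms$ gives the off-diagonal part of $\kappa^mD^mSD^m$. Its norm is at most $2(\kappa\|D\|^2)^m\|S\|\to0$. In $L^2$, the term contributes at most $C(\kappa\|D\|)^m\|\bar X\|\|\alpha\|/d\to0$.

*Quadratic term.* Put $b(x,x')=s^2-1/d=O_*(1/d)$. Wick's formula gives

$$G_{ij}:=\mathbb E_x[b(x_i,x)b(x,x_j)]=d^{-2}\big((S_{ii}-1)(S_{jj}-1)+2S_{ij}^2\big).$$

These entries are $O_*(d^{-3})$ off the diagonal and $O_*(d^{-2})$ on it. Hence $\|G\|_F=O_*(d^{-3/2})$, and the squared $L^2$ contribution $c_2^2\alpha^\top G\alpha$ tends to zero.

Let $B$ have entries $b(x_i,x_j)$ off the diagonal and zeros on it. Given $x_i$ and $x_j$, the entry $(B^2)_{ij}$ is a sum of $n-O(1)$ independent terms with mean $G_{ij}$ and size $O_*(d^{-2})$. So $(B^2)_{ij}=nG_{ij}+O_*(d^{-3/2})$, and $\|B\|^2\le\|B^2\|_F=O_*(d^{-1/2})$.

*Remainder.* W.o.p. all pairs of distinct training inputs satisfy $|t+s|\le1$. The off-diagonal Frobenius norm is then at most $nd^{-1-\delta/2}\to0$. The triangle inequality and $\|\alpha\|_1\le Cn$ give a bound of the same order in $L^2$, for the part where $|t+s|\le1$.

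For the other part, condition on $x_j$. Then $t+s$ is a centered Gaussian, whose variance $v=\kappa^2z_j^2+S_{jj}/d$ is w.o.p. at most a negative power of $d$. Outside $[-1,1]$, its density is at most $v^{-1/2}e^{-(1/v-1)/2}$ times that of $\gamma$. Since $g\in L^2(\gamma)$ and the polynomial terms are $O_*(1)$, this part is smaller than every power of $d$.

*Diagonal.* Uniformly in $j$, we have $K_{jj}\to g(1)$, $(U\Gamma U^\top)_{jj}\to c_0$ and $S_{jj}\to1$. By the definition of $\tau$, the diagonal error tends to zero. ∎

### A.2 Analysis of Prediction Risk

We need one identity for quadratic forms. Let $M$ be $A^{-1}$ or $c_1^2SA^{-2}$, both of which have bounded norm. For fixed polynomials $f,h$ with value vectors $\mathbf f=(f(z_j))_j$ and $\mathbf h=(h(z_j))_j$,

$$\tfrac1n\mathbf f^\top M\mathbf h=\mathbb E[f(z)h(z)]\cdot\tfrac1n\operatorname{tr}M+o(1)\quad\text{a.s.}\tag{A.1}$$

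Indeed, $M$ is rotationally invariant and independent of the $z_j$. Given its eigenvalues $m_i$, the ratio $\mathbf f^\top M\mathbf f/\|\mathbf f\|^2$ is therefore distributed as $\sum m_ig_i^2/\sum g_i^2$, for i.i.d. standard Gaussians $g_i$. This equals $\frac1n\operatorname{tr}M+O_*(n^{-1/2})$. The law of large numbers and polarization give (A.1).

**Proof of Theorem 2.** Write $\sigma_*=u^\top\omega_*+r$, where $u^\top\omega_*$ has degree at most $\ell'$ and $r$ is orthogonal to all polynomials of degree at most $\ell$. Since $z$ and $\bar x$ are independent, $r(z)=P_{>\ell}f_*$. Set

$$\tilde A=K+\lambda I-U\Gamma U^\top=A+o(1),\qquad\Delta=\Gamma U^\top\alpha-\omega_*.$$

The equation $(K+\lambda I)\alpha=U\omega_*+\mathbf r$ becomes $\alpha=\tilde A^{-1}(\mathbf r-U\Delta)$. Multiplying by $U^\top$ gives a system of fixed size:

$$\big(\Gamma^{-1}+U^\top\tilde A^{-1}U\big)\Delta=U^\top\tilde A^{-1}\mathbf r-\Gamma^{-1}\omega_*.$$

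By (A.1), $U^\top\tilde A^{-1}\mathbf r=o(n)$. Jensen's inequality gives $\frac1n\operatorname{tr}A^{-1}\ge n/\operatorname{tr}A=(c_1+\tau)^{-1}+o(1)$. So (A.1) also shows that eventually $U^\top\tilde A^{-1}U\succeq cnI$, with $c$ independent of $\psi$. Therefore

$$\|\Delta\|\le\frac C{n\kappa^{\ell'}}+o(1).\tag{A.2}$$

In particular $\Delta$ is bounded and $\|\alpha\|=O(\sqrt n)$. By Lemma 5,

$$\hat f_{\rm ker}-f_*=u(z)^\top\Delta-r(z)+\frac{c_1}d\bar x^\top\bar X^\top\alpha+o(1)\quad\text{in }L^2.$$

The three terms are orthogonal, and the last has squared norm $c_1^2\alpha^\top S\alpha/d$. Substitute $\alpha=A^{-1}(\mathbf r-U\Delta)+o(\sqrt n)$, and apply (A.1) to $r$ and the entries of $u$. This yields

$$\mathcal R(\hat f_{\rm ker})=(1+V_d)\big(\|r\|_{L^2}^2+\|u^\top\Delta\|_{L^2}^2\big)+o(1).$$

Finally, $V_d\le c_1/(4\tau)$ because $S$ has rank at most $d$. The theorem now follows from (A.2). ∎

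Affine kernels amount to ordinary linear ridge regression, and can be treated without a lower bound on $\lambda$.

**Lemma 6.** *Let $g(t)=c_0+c_1t$ with $c_0,c_1>0$, and let $0<\lambda=O(1)$. If $p=1$, the conclusions of Corollary 3 hold. If $p\ge2$, then $\liminf\mathcal R(\hat f_{\rm ker})>\|P_{>1}f_*\|_{L^2}^2$ a.s.*

**Proof.** The estimator is the function $f=\omega_0+\omega_1z+\langle w,\bar x\rangle$ that minimizes

$$\sum_j(f(x_j)-y_j)^2+\lambda\Big(\frac{\omega_0^2}{c_0}+\frac{\omega_1^2}{c_1\kappa}+\frac{d\|w\|^2}{c_1}\Big).$$

Take $u=(1,z)$, $r=P_{>1}f_*$ and $\Delta=\omega-\omega_*$. Then $\mathcal R=\|r\|_{L^2}^2+\|\Delta\|^2+\|w\|^2$.

Suppose that $p\ge2$. Stationarity in $w$ reads $\bar X^\top\mathbf r=\bar X^\top(U\Delta+\bar Xw)+\lambda dw/c_1$. The left side has norm of order $d$, since $\mathbf r$ is independent of $\bar X$. The right side has norm at most $Cd(\|\Delta\|+\|w\|)$. So $\|\Delta\|+\|w\|$ stays away from zero.

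Suppose that $p=1$. Comparing the objective with its value at $f_*$ gives

$$\|w\|^2\le\frac C{d\kappa},\qquad\frac1n\|U\Delta+\bar Xw\|^2\le\frac C{n\kappa}.$$

If $\beta>0$, both bounds vanish, and $U^\top U/n\to I$ gives $\mathcal R\to0$. If $\beta=0$ and $\psi\ge16$, then (F1) gives $\|Z\|\le2\sqrt n$ and $s_{\min}(P_{\mathbf 1^\perp}Z)\ge\sqrt n/2$. Hence $[U,\bar X]=[\mathbf 1,Z]$ has least singular value at least $c\sqrt n$, and $\limsup\mathcal R\le C/\psi$. ∎

**Proof of Corollary 3.** If $g$ is affine, then $p=1$ and Lemma 6 applies. Otherwise Theorem 2 applies. For $\beta<1-1/p$ we have $\ell<p$, so $\liminf\mathcal R\ge\|P_{>\ell}f_*\|_{L^2}^2>0$ for every $\psi$. For $\beta\ge1-1/p$ we have $\mathcal R\le C(n\kappa^p)^{-2}+o(1)$. This tends to zero above the threshold, and is $O(\psi^{-2})+o(1)$ at the threshold. ∎

## B Analysis of Neural Network

We assume the hypotheses of Theorem 4. Given $x$, the value $f^0(x)$ is an average of $N$ independent centered terms, so $f^0(x)=O_*(N^{-1/2})$. Hence, w.o.p.,

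$$\|f^0\|_{L^4}+\max_j|f^0(x_j)|\le N^{-1/3},\qquad\max_i\tfrac1n\|Z^\top\zeta_i\|\le C.\tag{B.1}$$

The second bound follows from $\|Z\|\le C\sqrt n$ and $|\zeta_{ij}|\le|y_j|+|f^0(x_j)|$.

### B.1 Alignment by Anti-concentration

Let $H(b)=\mathbb E\sigma(z+b)$, so that $H'=\Phi$, and put $D=H'-(HH')'$. The function $D$ is real analytic and $D(0)=\frac14-\frac1{2\pi}\ne0$. Thus $\{b:D(b)\ne0\}$ is dense.

**Proposition 7.** *Fix $b$ with $D(b)\ne0$. Almost surely, for large $d$, at least $cN/\log^{11}d$ neurons satisfy $|b_i-b|+\|\hat v_i-e_1\|\le C/\log d$.*

**Batches of similar neurons.** Set

$$h=\log^{-3}d,\qquad m=\lceil\log^2d\rceil,\qquad\rho=-\sqrt\kappa\,\operatorname{sign}D(b).$$

Write $s_i=\operatorname{sign}a_i$ and $\rho_i=\langle v_i,e_1\rangle\sim\mathcal N(0,\kappa)$. Call neuron $i$ a *candidate* if

$$|b_i-b|\le h,\qquad\big|\sqrt N|a_i|-1\big|\le h,\qquad|\rho_i/\rho-1|\le h.$$

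Neurons are candidates independently, with probability of order $h^3$. By Chernoff's bound, w.o.p. the candidates, taken in order, fill $\lfloor ch^3N/m\rfloor$ disjoint *batches* of size $m$. This selection ignores the signs $s_i$ and the last $d-1$ coordinates of the $v_i$. So any given batch w.o.p. satisfies

$$|\langle v_i,v_l\rangle-1_{i=l}|\le h\quad\text{for all }i,l\text{ in the batch}.\tag{B.2}$$

The next two lemmas concern one batch. The first is the main step.

**Lemma 8** (Magnitude). *There is a constant $m_0$ such that, with probability $1-O(d^{-2})$, fewer than $m_0$ neurons of the batch have $\theta|T_i|\le\log d$.*

**Proof.** Condition on an initialization that satisfies (B.2) and $\|f^0\|_{L^4}\le N^{-1/3}$. Then $z$ and the preactivations of any fixed number of neurons in the batch converge jointly, in total variation, to independent Gaussians of variance one.

If $k=1$, the law of large numbers and (B.1) give $T_i=\Phi(b)\,\mathbb E[z\sigma_*(z)]+o(1)$ w.o.p. Since $\beta>0$, we may take $m_0=1$.

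Now let $\beta>1/2$. Put $\delta=(\beta-1/2)/2$ and $m_0=\lceil3/\delta\rceil$, and choose $m_0$ neurons of the batch. Let $\Omega_i$ be the set of inputs on which $i$ is the only active chosen neuron. These sets are disjoint, and $\mathbb P(\Omega_i)\to\Phi(b)\Phi(-b)^{m_0-1}>0$. W.o.p. each contains at least $cn$ samples. Given $x\in\Omega_i$, the variable $z(y-f^0(x))$ has bounded third absolute moment, and its variance tends to $\operatorname{Var}(z\sigma_*(z))>0$.

Reveal which samples lie in each $\Omega_i$, and reveal all samples that lie in none of them. Each chosen $T_i$ now depends only on the samples in $\Omega_i$, so these $T_i$ are conditionally independent. By (F2), each has $\theta|T_i|\le\log d$ with conditional probability at most

$$C\Big(\frac{\sqrt n\log d}\theta+\frac1{\sqrt n}\Big)\le d^{-\delta}.$$

All $m_0$ are small with probability $O(d^{-3})$. A union bound over at most $m^{m_0}$ choices finishes the proof. ∎

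The direction of alignment is the sign of $s_iT_i$. Although $s_i$ is uniform, $T_i$ depends on it through $f^0$. We handle this with the usual uniqueness argument for monotone maps.

**Lemma 9** (Sign). *W.o.p., every set $I$ of $m-m_0$ neurons of the batch contains one with $s_iT_i>0$.*

**Proof.** Let $G_{il}=\frac1n\sum_jz_j\sigma_i'(x_j)\sigma_l(x_j)$, which does not involve the signs. For $i\ne l$ in the batch, Gaussian integration by parts gives

$$\mathbb E_x[z\sigma_i'\sigma_l]=(\rho_i\partial_{b_i}+\rho_l\partial_{b_l})\,\mathbb E_x[\sigma_i'\sigma_l]=\rho\big((HH')'(b)+O(h)\big).$$

For the last step, $\mathbb E_x[\sigma_i'\sigma_l]$ is smooth in the mean and covariance of the two preactivations near covariance $I_2$. At $I_2$ it equals $H'(b_i)H(b_l)$, and (B.2) applies. For $i=l$,

$$\mathbb E_x[z\sigma_i]=\rho_i\Phi(b_i/\|v_i\|)=\rho\big(H'(b)+O(h)\big).$$

The sampling errors are $O_*(n^{-1/2})$, which is negligible against $h\sqrt\kappa$ because $\beta>0$. So w.o.p. the same estimates hold for all $G_{il}$.

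Fix $I$ and condition on everything except $s=(s_i)_{i\in I}$. Then $(T_i)_{i\in I}=t+Ms$ for a fixed vector $t$, where $M_{il}=-|a_l|G_{il}/\sqrt N$. By the choice of $\rho$,

$$NM_{il}=-\rho\,(HH')'(b)+\sqrt\kappa\,\big(|D(b)|1_{i=l}+O(h)\big).$$

Since $mh\to0$, we have $q^\top Mq>0$ for every nonzero $q$ whose coordinates sum to zero.

Call $s$ *bad* if $s_iT_i(s)\le0$ for all $i\in I$. If $s$ and $s'$ are both bad, then

$$(s-s')^\top M(s-s')=2\sum_{i:\,s_i\ne s_i'}\big(s_iT_i(s)+s_i'T_i(s')\big)\le0.$$

Distinct bad patterns therefore have different numbers of plus signs, and there are at most $m+1$ of them. A union bound over $I$ gives failure probability at most $m^{m_0}(m+1)2^{m_0-m}$, which is smaller than every power of $d$. ∎

**Proof of Proposition 7.** By Lemmas 8 and 9, with probability $1-O(d^{-2})$ a given batch satisfies (B.2) and contains a neuron with $\theta s_iT_i>\log d$. By Markov's inequality, at least half of the batches do so, again with probability $1-O(d^{-2})$. Such a neuron has $\eta|a_i|\ge c$ and $\|v_i\|\le2$. Then (4.1) and (B.1) give

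$$\frac{v_i'}{2\eta|a_i|}=\theta s_iT_i\,e_1+O(1).$$

Since $\|Ze_1\|/\sqrt n=1+O_*(n^{-1/2})$ and $\|Z\|\le C\sqrt n$, normalizing gives $\hat v_i=e_1+O(1/\log d)$. ∎

### B.2 The Normalization Step

We must also check that the remaining neurons are not too large.

**Lemma 10.** *W.o.p., $\frac1N\sum_i(\|\hat v_i\|^2+b_i^2)\le d^{\varepsilon/4}$.*

**Proof.** Let $J$ index the $\lfloor\min(n,d)/10\rfloor$ smallest values of $|y_j|$. Since $\sigma_*(z)$ has no atom at zero, w.o.p. $|y_j|\ge c$ for all $j\notin J$. Condition on the initialization, fix $i$, and put

$$F=\operatorname{span}(e_1,v_i),\qquad Z_\perp=ZP_{F^\perp},$$

$$E=ZF+\operatorname{span}\big\{(y_j\sigma_i'(x_j))_{j\le n}\big\}+\mathbb R^J\subset\mathbb R^n.$$

The space $E$ has dimension at most $|J|+3$. It is determined by $ZP_F$, and so is independent of $Z_\perp$. Consider the maps

$$Z:F\to\mathbb R^n,\qquad Z_\perp^\top:E\to F^\perp,\qquad P_{E^\perp}Z_\perp:Z_\perp^\top E\to E^\perp.$$

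Each is a standard Gaussian matrix: the second given $ZP_F$, and the third given also $P_EZ_\perp$. Each has order $n$ rows and at most half as many columns. By (F1), their least singular values are all at least $\sqrt n/\Lambda_i$, where $1\le\Lambda_i=O_*(1)$. In particular, $\max_i\Lambda_i\le N^{1/10}$ w.o.p.

By (4.1), $v_i'=f+Z_\perp^\top q$ with $f\in F$ and $q=2\eta a_i\zeta_i/n$. Split $q=q'+q''$, where $q''$ is the contribution of $f^0$ to the coordinates outside $J$. Then $q'\in E$. Comparing coordinates outside $J$ and using (B.1) gives $\|q''\|\le CN^{-1/3}\|q'\|$. Since $Zf\in E$,

$$\|Zv_i'\|\ge\|P_{E^\perp}Z_\perp Z_\perp^\top q\|\ge n\big(\Lambda_i^{-2}-CN^{-1/3}\big)\|q'\|\ge\frac{n\|q'\|}{2\Lambda_i^2}.$$

It follows that

$$\|Z_\perp^\top q\|\le C\Lambda_i^2\frac{\|Zv_i'\|}{\sqrt n},\qquad\|f\|\le\Lambda_i\frac{\|Zv_i'-ZZ_\perp^\top q\|}{\sqrt n}\le C\Lambda_i^3\frac{\|Zv_i'\|}{\sqrt n}.$$

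Thus w.o.p. $\|\hat v_i\|\le C\Lambda_i^3$ for all $i$ simultaneously. The lemma follows because $\frac1N\sum_i(\Lambda_i^6+b_i^2)=O_*(1)$. ∎

### B.3 Learning $f_*$ with Neural Network Features

**Proof of Theorem 4.** We construct a good second layer, then compare $\hat a$ with it.

*Approximation of the link function.* The functions $\sigma(\cdot+b)$ with $D(b)\ne0$ span a dense subspace of $L^2(\gamma)$. Indeed, if $f$ is orthogonal to them, then $\mathbb E[f(z)\sigma(z+b)]=0$ for all $b$ by continuity. Differentiating twice in $b$ gives $f=0$ almost everywhere.

Fix $\delta>0$. Choose a finite sum $\sum_r\omega_r\sigma(z+t_r)$ within squared distance $\delta$ of $\sigma_*$, with distinct $t_r$ and $D(t_r)\ne0$. Let $I_r$ be the set of neurons that Proposition 7 provides for $b=t_r$. These sets are disjoint for large $d$. Put $a_i^\circ=\sqrt N\omega_r/|I_r|$ for $i\in I_r$, and $a_i^\circ=0$ elsewhere. Since $\sigma$ is Lipschitz, a.s.

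$$\mathcal R(\langle a^\circ,\phi\rangle)\le\delta+o(1),\qquad\lambda\|a^\circ\|^2\le C\lambda\log^{11}d\to0.\tag{B.3}$$

*Ridge regression.* Condition on a first stage that satisfies Lemma 10. Append the label to the features, and whiten:

$$\tilde\phi=(\phi(x),y),\qquad Q=\mathbb E\tilde\phi\tilde\phi^\top,\qquad Y=(Q+\lambda I)^{-1/2}\tilde\phi.$$

Then $\|\mathbb EYY^\top\|\le1$, and

$$\|Y\|^2\le\frac1\lambda\Big(y^2+\frac2N\sum_i\big(\langle\xi,\hat v_i\rangle^2+b_i^2\big)\Big)=O_*(d^{1-3\varepsilon/4}).$$

Replace $Y$ by zero when $\|Y\|^2>d^{1-\varepsilon/2}$. This changes $\mathbb EYY^\top$ by $o(1)$, and w.o.p. changes none of the fresh samples. Let $\hat Q$ be the empirical version of $Q$ on those samples. By (F3) with $t=1/4$, w.o.p.

$$\tfrac12(Q+\lambda I)\preceq\hat Q+\lambda I\preceq\tfrac32(Q+\lambda I).$$

At the vector $(a,-1)$, the quadratic form of $Q$ is the risk of $\langle a,\phi\rangle$. That of $\hat Q+\lambda I$ is the ridge objective plus $\lambda$. Since $\hat a$ minimizes the objective,

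$$\mathcal R(\hat f_{\rm NN})\le3\big(\mathcal R(\langle a^\circ,\phi\rangle)+\lambda\|a^\circ\|^2+\lambda\big).$$

By (B.3), $\limsup\mathcal R(\hat f_{\rm NN})\le3\delta$ a.s. Letting $\delta\to0$ along a sequence completes the proof. ∎
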